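# A Short Proof of the Convergence of Optimal Controls for the Burgers Equation with Vanishing Viscosity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We give an elementary proof of a theorem of Castro, Palacios, and Zuazua [CaPa10] on inverse design for the one-dimensional Burgers equation. The controls are initial data with a prescribed bound and with support in a prescribed bounded interval. The theorem states that, as the viscosity vanishes, weak limits of optimal controls are optimal for the inviscid equation. We show that this needs no compactness of the optimal states. It is enough to let the viscosity vanish for one datum at a time, and to compare different data through their primitives.

Fix $T>0$. For $\nu\ge0$ we consider

$$
\begin{cases}
\partial_t u+\partial_x\left(\frac{u^2}{2}\right)=\nu u_{xx}, & \text{in } \mathbb R\times(0,T),\\
u(x,0)=f(x), & x\in\mathbb R.
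\end{cases}\tag{1}
$$

Given $M>0$ and a bounded interval $K\subset[-R,R]$, the control $f$ ranges over

$$
\mathcal U_{ad}=\{f\in L^\infty(\mathbb R):\ \|f\|_\infty\le M,\ f=0 \text{ a.e. outside } K\}.
$$

This set is bounded, closed, and convex in $L^2(\mathbb R)$. It is therefore compact and metrizable in the weak topology, and we may argue with sequences.

A solution of (1) is a bounded function $u$, continuous in $t\in(0,T]$ with values in $\mathcal D'(\mathbb R)$, such that

$$
\int_0^T\!\!\int_{\mathbb R}\Big(u\phi_t+\frac{u^2}{2}\phi_x+\nu u\phi_{xx}\Big)\,dx\,dt+\int_{\mathbb R}f(x)\phi(x,0)\,dx=0\tag{2}
$$

for all $\phi\in C_c^\infty(\mathbb R\times[0,T))$. When $\nu=0$ we also impose the entropy condition $u_x\le 1/t$ in the sense of distributions. Such solutions are unique (for $\nu=0$ this is Oleinik's theorem; see [Ol57] or [Ev10, Section 3.4.3]). Uniqueness is already needed to state the control problem, and it is the only fact about (1) that we take for granted.

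Write $S_\nu f=u(\cdot,T)$. For a target $u^d\in L^2(\mathbb R)$, the problem is to

$$
\text{minimize}\quad J_\nu(f)=\|S_\nu f-u^d\|_{2}^2\quad\text{over } f\in\mathcal U_{ad}.\tag{3}
$$

In [CaPa10] the convergence of minimizers is derived from the property

$$
f_\nu\in\mathcal U_{ad},\quad f_\nu\rightharpoonup f \ \text{ as }\nu\to0\quad\Longrightarrow\quad J_\nu(f_\nu)\to J_0(f),\tag{4}
$$

following the treatment of numerical schemes in [CaPa08]. The proof of (4) combines a one-sided Lipschitz estimate uniform in $\nu$, local $BV$ bounds, a compact embedding, and uniform control at infinity. The limit must then be identified as the entropy solution with datum $f$, although the data converge only weakly. For that step the authors refer to [EsVa93].

We bypass (4). Along the minimizers only a lower bound on the cost is needed, and convergence of the states in $\mathcal D'$ provides it. That convergence is immediate once the primitive of the solution is written as minus the logarithm of an $L^p$ norm, with $p=1/(2\nu)$. Strong convergence is needed only for a fixed datum, and we obtain it from the same formula by letting $p\to\infty$. No $BV$ bound or compact embedding enters, and we never pass to the limit in the equation with varying data.

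The ingredients are classical. The explicit formula is due to Hopf [Ho50] and Cole [Co51]. Lemma 1 is Hopf's limit theorem, supplemented by a bound at infinity. We prove it with a standard fact about derivatives of convex functions, instead of the usual study of minimizing characteristics (see [DeRo26] for a recent account of the latter). The use of primitives for weakly convergent data goes back to [Ho50] and to Lax [La54]. The inequality behind Lemma 2 is the sup-norm contraction for Hamilton–Jacobi equations [CrLi83]. It appears in connection with inverse design in [EsZu21], and comparison of primitives is applied to viscous limits in [BrGu18]. Pairing lower semicontinuity with a constant recovery sequence is a standard device of $\Gamma$-convergence [Da93]. Our contribution is only to assemble these facts into a direct proof.

In Section 2 we prove the two lemmas. In Section 3 we deduce that minimizers exist, and in Section 4 that their weak limits are optimal.

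## 2 The Hopf–Cole Formula

For $f\in\mathcal U_{ad}$, the primitive $F(y)=\int_{-\infty}^yf$ is bounded and $M$-Lipschitz. Given $x\in\mathbb R$, $0<t\le T$, and $\nu\ge0$, we set

$$
\Phi(y)=F(y)+\frac{(x-y)^2}{2t},\qquad U_\nu^f(x,t)=-\log\big\|e^{-\Phi}\big\|_{L^p(dy)},\qquad p=\frac1{2\nu}\in(0,\infty].\tag{5}
$$

Here $\|g\|_{L^p}=(\int|g|^p)^{1/p}$ for every finite $p>0$, while $U_0^f=\min_y\Phi$.

Let $\nu>0$. The function $\theta=(4\pi\nu t)^{-1/2}\int e^{-p\Phi}dy$ is the convolution of $e^{-pF}$ with the heat kernel, so $\theta_t=\nu\theta_{xx}$. Hence $V=-2\nu\log\theta$ satisfies $V_t+V_x^2/2=\nu V_{xx}$, and $V\to F$ uniformly as $t\to0$. Moreover, $V-U_\nu^f$ depends only on $t$. The solution of (1) is therefore

$$
u_\nu=\partial_xU_\nu^f=\frac{\int_K f(y)\,e^{-p\Phi(y)}\,dy}{\int_{\mathbb R}e^{-p\Phi(y)}\,dy},\tag{6}
$$

where the last expression is obtained by substituting $y=x+z$ before differentiating. In particular, $|u_\nu|\le M$.

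We first keep the datum fixed and vary the viscosity.

**Lemma 1.** *Let $f\in\mathcal U_{ad}$. Then $S_\nu f=\partial_xU_\nu^f(\cdot,T)\in L^2(\mathbb R)$ for all $\nu\ge0$, and $S_\nu f\to S_0f$ in $L^2(\mathbb R)$ as $\nu\to0$.*

*Proof. a) Pointwise convergence.* Since $e^{-\Phi}\in L^1\cap L^\infty$, its $L^p$ norm tends to its $L^\infty$ norm as $p\to\infty$. Thus $U_\nu^f\to U_0^f$ pointwise. For fixed $t$ and every $\nu\ge0$, Hölder's inequality shows that

$$
c_\nu(x)=\frac{x^2}{2t}-U_\nu^f(x,t)=\log\big\|e^{xy/t-y^2/(2t)-F(y)}\big\|_{L^p(dy)}
$$

is convex. For $\nu,h>0$ it follows that

$$
\frac{c_\nu(x)-c_\nu(x-h)}{h}\le c_\nu'(x)\le\frac{c_\nu(x+h)-c_\nu(x)}{h}.
$$

Letting $\nu\to0$ and then $h\to0$, we get $c_\nu'(x)\to c_0'(x)$ wherever $c_0$ is differentiable. So, for every $t$, $u_\nu(x,t)$ converges to $u(x,t):=\partial_xU_0^f(x,t)$ for almost every $x$.

*b) The limit is the entropy solution.* Since $|u_\nu|\le M$, dominated convergence shows that $u$ satisfies (2) with $\nu=0$. The convexity of $c_0$ is the inequality $u_x\le1/t$. Finally, $\Phi(y)>\Phi(x)$ when $|y-x|>2MT$, so $U_0^f=\min_{|z|\le 2MT}\Phi(x+z)$ is continuous on $\mathbb R\times(0,T]$. Hence $u$ is continuous in $t$ with values in $\mathcal D'$, and $u(\cdot,T)=S_0f$.

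*c) Domination.* Take $t=T$ and $|x|\ge L:=2R+2(M+1)T$. For $y\in K$,

$$
\Phi(y)-\Phi(x+y)=F(y)-F(x+y)+\frac{x^2-2xy}{2T}\ge|x|\Big(\frac{|x|-2R}{2T}-M\Big)\ge|x|.
$$

Therefore $\int_Ke^{-p\Phi}\le e^{-p|x|}\int_{\mathbb R}e^{-p\Phi}$, and (6) gives $|S_\nu f(x)|\le Me^{-p|x|}$. Thus $S_\nu f\in L^2$ for all $\nu>0$, and for $0<\nu\le1/2$ we have $|S_\nu f(x)|\le Me^{L-|x|}$ on the whole line. Dominated convergence completes the proof. ∎

We now compare different data at the same viscosity.

**Lemma 2.** *Let $f_n,f\in\mathcal U_{ad}$, with $f_n\rightharpoonup f$ weakly in $L^2(\mathbb R)$. Then, for any sequence $\nu_n\ge0$,*

$$
S_{\nu_n}f_n-S_{\nu_n}f\to0\quad\text{in }\mathcal D'(\mathbb R).
$$

*Proof.* By weak convergence, the primitives $F_n$ tend to $F$ pointwise. They are $M$-Lipschitz and constant on either side of $K$, so $\delta_n=\|F_n-F\|_\infty\to0$. Replacing $F$ by $F_n$ in (5) multiplies $e^{-\Phi}$, and hence its norm, by a factor between $e^{-\delta_n}$ and $e^{\delta_n}$. Thus

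$$
|U_\nu^{f_n}-U_\nu^f|\le\delta_n\quad\text{for all }\nu\ge0.\tag{7}
$$

For $\psi\in C_c^\infty(\mathbb R)$, an integration by parts gives

$$
\Big|\int_{\mathbb R}(S_{\nu_n}f_n-S_{\nu_n}f)\,\psi\,dx\Big|\le\delta_n\|\psi'\|_1\to0.\qquad ∎
$$

## 3 Existence of Minimizers

The norm $\|w\|_2$ is the supremum of $\int w\psi$ over all $\psi\in C_c^\infty(\mathbb R)$ with $\|\psi\|_2\le1$. Consequently, for $w_n,w\in L^2(\mathbb R)$,

$$
w_n\to w\ \text{ in }\mathcal D'(\mathbb R)\quad\Longrightarrow\quad\|w-u^d\|_2^2\le\liminf_{n\to\infty}\|w_n-u^d\|_2^2.\tag{8}
$$

Here and in the next section, (8) takes the place of compactness of the states.

**Theorem 1** ([CaPa10, Theorem 1]). *Let $\mathcal U_{ad}$ be as in Section 1 and let $u^d\in L^2(\mathbb R)$. For each $\nu\ge0$, problem (3) has a solution.*

*Proof.* Choose a minimizing sequence $f_n$ converging weakly to some $f\in\mathcal U_{ad}$. Lemma 2 with $\nu_n=\nu$ gives $S_\nu f_n\to S_\nu f$ in $\mathcal D'$. By (8), $J_\nu(f)\le\inf_{\mathcal U_{ad}}J_\nu$. ∎

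## 4 Vanishing Viscosity

We can now prove the main result.

**Theorem 2** ([CaPa10, Theorem 2]). *Let $\mathcal U_{ad}$ be as in Section 1 and let $u^d\in L^2(\mathbb R)$. For each $\nu>0$, let $f_\nu$ be any minimizer of $J_\nu$ over $\mathcal U_{ad}$. Then every weak $L^2$ accumulation point of $(f_\nu)$ as $\nu\to0$ minimizes $J_0$ over $\mathcal U_{ad}$.*

*Proof.* Let $\nu_n\to0$ and $f_n=f_{\nu_n}\rightharpoonup f$. Then $f\in\mathcal U_{ad}$, and Lemmas 1 and 2 give

$$
S_{\nu_n}f_n=(S_{\nu_n}f_n-S_{\nu_n}f)+S_{\nu_n}f\to S_0f\quad\text{in }\mathcal D'(\mathbb R).
$$

Let $g\in\mathcal U_{ad}$. Using (8), then the optimality of $f_n$, and then Lemma 1 for the datum $g$, we obtain

$$
J_0(f)\le\liminf_{n\to\infty}J_{\nu_n}(f_n)\le\limsup_{n\to\infty}J_{\nu_n}(f_n)\le\lim_{n\to\infty}J_{\nu_n}(g)=J_0(g).\tag{9}
$$

Hence $f$ is a minimizer. ∎

*Remark 1.* Strong convergence of the optimal states follows afterwards. Taking $g=f$ in (9) gives $\|S_{\nu_n}f_n-u^d\|_2\to\|S_0f-u^d\|_2$. Together with convergence in $\mathcal D'$, this yields $S_{\nu_n}f_n\to S_0f$ in $L^2(\mathbb R)$. Since every sequence in $\mathcal U_{ad}$ has a weakly convergent subsequence, we also get $\min J_\nu\to\min J_0$.

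*Remark 2.* Property (4), although not needed, is also a consequence of Section 2. By (7), the convex functions in step a) of Lemma 1 have the same limit when $f$ is replaced by admissible data $f_\nu\rightharpoonup f$. The bound in step c) depends only on $M$, $R$, and $T$. Hence $S_\nu f_\nu\to S_0f$ in $L^2(\mathbb R)$.

*Remark 3.* Formula (5) is special to the quadratic flux, which is the setting of Theorems 1 and 2. Section 2 therefore does not cover the other convex fluxes mentioned in [CaPa10], or the schemes of [CaPa08]. The proof of Theorem 2 itself applies to any family of maps $S_\nu:\mathcal U_{ad}\to L^2(\mathbb R)$ with the two convergence properties in Lemmas 1 and 2.
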